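\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1.15in]{geometry}
\usepackage[many]{tcolorbox}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Pol}{\mathsf{P}}
\newcommand{\nap}{\textnormal{\textsf{NAP}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Continuous-Closure for Statistical Contracts \\ via Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main result of Chugg, Jordan, and Ramdas on multi-agent statistical contracts. It says that their continuous-closure region deters null agents, controls post-hoc risk and, for the null allocation proportion, supports separation and linear optimization in polynomial time. The statistical guarantees follow at once from the definition. The known proof of the computational guarantees uses a reduction to minimum cut, a maximum-flow algorithm, and the equivalence of separation and optimization.

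We give a proof that uses none of these. Adding or removing one agent shows that the worst subset of agents is cut out by a line in the plane, so it can be found by sorting. This also lowers the cost of separation from $O(m^3)$ to $O(m^2\log m)$ operations for $m$ agents. A short balancing argument turns linear optimization into one explicit linear program. Finally, we derive their theorem on non-null participation from a single finite-sample inequality.
\end{abstract}

\section{Introduction}

We consider a principal who divides a budget among $m$ agents, some of whom are ``null'' and should receive little. Agent $i$ pays a cost $c_i$, produces an e-value $E_i$, and receives an allocation $A_i$. Chugg, Jordan, and Ramdas~\cite{cjr} construct a region of allocations, the \emph{continuous-closure}, from which the principal may choose freely after seeing the data. When the loss is the share paid to null agents, the region has the constraint
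\begin{equation}
\label{eq:subset}
    \Big(\sum_{i\in S}c_i\Big)\Big(\sum_{i\in S}A_i\Big)\leq q\sum_{i\in S}c_iE_i
\end{equation}
for every subset $S$ of agents, where $q$ is the error level times the total allocation. The difficulty is that there are $2^m$ subsets. One case is easy.

\begin{example}
\label{ex:equal}
Suppose that every $c_i=1$. A set of size $t$ violates~\eqref{eq:subset} by $\sum_{i\in S}(tA_i-qE_i)$, so the worst such set consists of the $t$ agents with the largest values of $tA_i-qE_i$. One sort for each $t=1,\dots,m$ checks every constraint.
\end{example}

With unequal costs, the total cost of a set can take exponentially many values, and fixing that value leaves a knapsack problem. Our main observation is that the ranking in Example~\ref{ex:equal} nevertheless identifies the \emph{overall} worst set.

\paragraph{Contributions.}
We take the main result of~\cite{cjr} to be the one that leads both their abstract and their list of contributions: the continuous-closure is safe (their Theorem~1) and, for the null allocation proportion, tractable (their Proposition~1). We state it in full as Theorem~\ref{thm:main} and prove it without using any result of~\cite{cjr}.
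\begin{enumerate}
    \item Section~\ref{sec:closure} proves safety. This half is already immediate from the definition in~\cite{cjr}. We repeat that argument and claim no simplification of it.
    \item Section~\ref{sec:nap} proves tractability, which is the half that requires work and the half we simplify. Separation needs only sorting. Linear optimization needs only the fact that explicit linear programs can be solved in polynomial time.
    \item Section~\ref{sec:participation} gives a shorter proof of their participation theorem (their Theorem~2), along with a finite-sample bound. It is independent of Sections~\ref{sec:closure} and~\ref{sec:nap}.
\end{enumerate}

\paragraph{Setting and preliminaries.}
The agents are indexed by $[m]=\{1,\dots,m\}$, the costs $c_i>0$ are public, and the budget is $B\in(0,\infty]$. Put $C_S=\sum_{i\in S}c_i$ and $C=C_{[m]}$. For $x\in\R^m$, put $x(S)=\sum_{i\in S}x_i$. The set $N\subseteq[m]$ of null agents is fixed and unknown, and $\E_N$ is the supremum of expectations over all joint laws with null set $N$. No independence is assumed. An \emph{e-value} for an agent is a nonnegative random variable with mean at most one whenever that agent is null. An \emph{e-collection} is a family $\calE=(E_S)_{S\subseteq[m]}$ of nonnegative random variables in which $E_S$ has mean at most one whenever all agents in $S$ are null. We abbreviate $E_{\{i\}}$ to $E_i$.

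\section{Related Work}

The tools below have precedents in three areas. Our contribution is to apply them to the continuous-closure, for which the minimum-cut argument of~\cite{cjr} is the only earlier proof of tractability that we know.

\paragraph{Statistical contracts and e-closure.}
Bates et al.~\cite{bates} connected e-values with contracts that deter null agents. The continuous-closure extends the e-closure principle of Xu et al.~\cite{xu} from rejection sets to allocations, and the safety argument is essentially theirs. Ramdas~\cite{stable} uses the continuous-closure to control a stable false discovery rate. For rejection sets and unweighted averages of e-values, sorting shortcuts in the spirit of Example~\ref{ex:equal} are well known~\cite{xu,vovk}.

\paragraph{Low-rank binary optimization.}
The violation of~\eqref{eq:subset} is a binary quadratic function whose quadratic part has rank at most two. Several classes of fixed-rank problems can be solved by listing the cells of a hyperplane arrangement~\cite{allemand,cela,benameur}. Closest to us are Ben-Ameur and Neto~\cite{benameur}, who link these cells to optimality conditions. Proposition~\ref{prop:threshold} is a planar instance of that idea. We prove it directly and need no general enumeration algorithm.

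\paragraph{Graph orientations.}
Proposition~\ref{prop:lp} is a weighted, fractional form of Hakimi's orientation theorem~\cite{hakimi}, also familiar as the dual of Charikar's linear program for densest subgraphs~\cite{charikar}. The device of minimizing a sum of squared loads is used in that setting by Danisch, Chan, and Sozio~\cite{danisch}. We include the short proof.

\section{The Continuous-Closure and Its Guarantees}
\label{sec:closure}

We begin with the definitions from~\cite{cjr}. A \emph{loss} is a family $\ell=(\ell_S)_{S\subseteq[m]}$ of nonnegative functions on $\R_{\geq0}^m$. For an e-collection $\calE$ and a level $\Delta>0$, set
\begin{align*}
    \calX(\calE)&=\{A\in\R^m_{\geq0}: A_i\leq c_iE_i\text{ for all }i,\ \|A\|_1\leq B\},\\
    \calA^\ell_\Delta(\calE)&=\{A\in\calX(\calE):\ell_S(A)\leq\Delta E_S\text{ for all }S\subseteq[m]\}.
\end{align*}
The second set is the \emph{continuous-closure}. The loss of most interest is the \emph{null allocation proportion} $\nap_S(A)=A(S)/\|A\|_1$, with $0/0=0$. Given e-values $E=(E_1,\dots,E_m)$, write $F_i=c_iE_i$. The \emph{cost-weighted} e-collection $\calE^{\rm w}$ has $E_S^{\rm w}=F(S)/C_S$ for nonempty $S$ and $E^{\rm w}_\emptyset=1$. Clearing denominators, its continuous-closure for $\nap$ is the polytope
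\begin{equation}
\label{eq:polytope}
    \Pol_\Delta(E)=\{A\in\calX(\calE^{\rm w}): C_SA(S)\leq\Delta\|A\|_1F(S)\text{ for all }S\subseteq[m]\}.
\end{equation}
(If $A=0$ or $S=\emptyset$, both forms of the constraint hold trivially.)

\begin{theorem}[{\cite[Theorem~1 and Proposition~1]{cjr}}]
\label{thm:main}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
    \item Let $\calE$ be an e-collection, $\calL$ a family of losses, and $N\subseteq[m]$. Every measurable selection $A\in\calX(\calE)$ satisfies $\E_N[A_i]\leq c_i$ for all $i\in N$. Moreover,
    \begin{equation}
    \label{eq:risk}
        \E_N\bigg[\sup_{\ell\in\calL}\,\sup_{\Delta>0}\,\sup_{A\in\calA^\ell_\Delta(\calE)}\frac{\ell_N(A)}{\Delta}\bigg]\leq1,
    \end{equation}
    where $\sup\emptyset=0$ and the expectation is outer if necessary. In particular, any measurable selections $A^{\ell,\Delta}\in\calA^\ell_\Delta(\calE)$ satisfy $\E_N[\sup_{\ell,\Delta}\ell_N(A^{\ell,\Delta})/\Delta]\leq1$.
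    \item For every $E$ and $\Delta$, the polytope $\Pol_\Delta(E)$ has a separation oracle that uses $O(m^2\log m)$ arithmetic operations and comparisons. For rational data, separation and linear optimization over $\Pol_\Delta(E)$ take time polynomial in the input length.
\end{enumerate}
\end{theorem}

The operation count in~\cite{cjr} is $O(m^3)$; the rest of the statement is unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By definition, $A_i\leq c_iE_i$ on $\calX(\calE)$, and every ratio $\ell_N(A)/\Delta$ in the statement is at most the single random variable $E_N$. Take expectations.
\end{proof}

\section{Separation and Optimization for NAP}
\label{sec:nap}

We now prove part (b). Fix $E$, $\Delta$, and an allocation $A\in\calX(\calE^{\rm w})$, and write
\[
    q=\Delta\|A\|_1,\qquad \Phi(S)=C_SA(S)-qF(S).
\]
Then $A\in\Pol_\Delta(E)$ if and only if $\Phi(S)\leq0$ for every $S$. Section~\ref{sec:separation} decides this condition, and Section~\ref{sec:lp} rewrites it as a small linear system.

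\subsection{Separation by sorting}
\label{sec:separation}

Guided by Example~\ref{ex:equal}, give agent $i$ the score $s_i(t)=tA_i/c_i-qE_i$, and let
\[
    S_k(t)=\{i\in[m]:s_i(t)\geq s_k(t)\}.
\]
If agent $i$ is drawn at the point $(A_i/c_i,E_i)$, then $S_k(t)$ is the set of agents on one side of a line through agent $k$.

\begin{proposition}
\label{prop:threshold}
If $\max_S\Phi(S)>0$, then the maximum is attained by a set of the form $S_k(t)$.
\end{proposition}

\begin{proof}
Let $S$ be a maximizer of largest cardinality, and put $t=C_S$. For $i\in S$ and $j\notin S$,
\begin{align*}
    0&\leq\Phi(S)-\Phi(S\setminus\{i\})=c_i\big(s_i(t)+A(S)-A_i\big),\\
    0&>\Phi(S\cup\{j\})-\Phi(S)=c_j\big(s_j(t)+A(S)+A_j\big).
\end{align*}
Since $A\geq0$, this gives $s_i(t)\geq-A(S)>s_j(t)$. The set $S$ is nonempty because $\Phi(\emptyset)=0$, so $S=S_k(t)$ for its lowest-scoring member $k$.
\end{proof}

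Scores are affine in $t$, so each agent enters or leaves $S_k(t)$ at most once as $t$ increases. There are thus at most $m$ sets for each $k$, and one sort lists them.

\begin{tcolorbox}[colback=pink,colframe=white,boxrule=0pt,sharp corners,breakable]
\textbf{Sorting oracle.} For each $k\in[m]$:
\begin{enumerate}[nosep,topsep=0.1cm]
    \item Write $s_i(t)-s_k(t)=\alpha_it-\beta_i$, and set $T=\{i:\alpha_i<0\}\cup\{i:\alpha_i=0,\ \beta_i\leq0\}$.
    \item Sort the agents with $\alpha_i\neq0$ by increasing $\beta_i/\alpha_i$. In a tie, those with $\alpha_i>0$ come first.
    \item In this order, insert $i$ into $T$ if $\alpha_i>0$ and delete it if $\alpha_i<0$. Evaluate $\Phi(T)$ at the start and after each change.
\end{enumerate}
Accept $A$ if no value is positive. Otherwise return the constraint of a set with the largest value.
\end{tcolorbox}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), separation]
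Given a point $A\in\R^m$, check the $O(m)$ inequalities defining $\calX(\calE^{\rm w})$ and return one that fails, if any. Otherwise run the oracle. The set $S_k(t)$ arises from the initial $T$ by making the insertions with $\beta_i/\alpha_i\leq t$ and the deletions with $\beta_i/\alpha_i<t$. These form an initial segment of the sorted list, so every $S_k(t)$ is examined. By Proposition~\ref{prop:threshold}, the oracle finds a most violated constraint whenever one exists.

Each change updates $C_T$, $A(T)$, and $F(T)$ in $O(1)$ operations, so the cost is dominated by the $m$ sorts. Every number computed is obtained from the inputs and their subset sums by a bounded number of arithmetic operations, and so has polynomial bit length.
\end{proof}

A reader who grants the equivalence of separation and optimization~\cite{gls}, as~\cite{cjr} does, may stop here: Theorem~\ref{thm:main} is proved. The next subsection shows that this equivalence is not needed either.

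\subsection{Optimization by one linear program}
\label{sec:lp}

The product $C_SA(S)$ is a sum of contributions from pairs of agents in $S$. Suppose that each pair splits its contribution between its two members. The subset constraints say exactly that some split charges every agent $i$ at most $qF_i$.

\begin{proposition}
\label{prop:lp}
An allocation $A\in\calX(\calE^{\rm w})$ lies in $\Pol_\Delta(E)$ if and only if some $y\in\R_{\geq0}^{m\times m}$ satisfies
\begin{equation}
\label{eq:lp}
    y_{ij}+y_{ji}=c_iA_j+c_jA_i\quad\text{and}\quad\sum_{k=1}^my_{ik}\leq\Delta\|A\|_1F_i\qquad\text{for all }i,j\in[m].
\end{equation}
\end{proposition}

\begin{proof}
Let $Y$ be the set of nonnegative matrices satisfying the equalities in~\eqref{eq:lp}. It is compact and contains $(c_jA_i)_{ij}$. For $y\in Y$, put $d_i=\sum_ky_{ik}-qF_i$. Summing the equalities over $i,j\in S$ gives $\sum_{i,j\in S}y_{ij}=C_SA(S)$, and hence
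\begin{equation}
\label{eq:balance}
    d(S)=\Phi(S)+\sum_{i\in S,\;j\notin S}y_{ij}.
\end{equation}
If $d\leq0$, then~\eqref{eq:balance} gives $\Phi(S)\leq0$ for every $S$.

Conversely, suppose $\Phi\leq0$. Choose $y\in Y$ to minimize $\sum_id_i^2$, and let $S=\{i:d_i>0\}$. If $y_{ij}>0$ for some $i\in S$ and $j\notin S$, then moving a small amount $\varepsilon$ from $y_{ij}$ to $y_{ji}$ changes the objective by $2\varepsilon^2-2\varepsilon(d_i-d_j)<0$, which is impossible. So~\eqref{eq:balance} reads $d(S)=\Phi(S)\leq0$, and $S$ must be empty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), optimization]
By Proposition~\ref{prop:lp}, it suffices to maximize the objective over pairs $(A,y)$ with $A\in\calX(\calE^{\rm w})$ and $y\geq0$ satisfying~\eqref{eq:lp}. Since $\|A\|_1=\sum_iA_i$, this is a linear program with $O(m^2)$ variables and constraints. Its feasible set is bounded and contains zero. An optimal solution of a feasible, bounded, rational linear program can be computed in time polynomial in its encoding length~\cite{khachiyan,karmarkar}.
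\end{proof}

\begin{remark}
Fixing the split $y_{ij}=c_jA_i$ reduces~\eqref{eq:lp} to $CA_i\leq\Delta\|A\|_1F_i$ for all $i$. These inequalities define the inner approximation $\mathsf{Q}_\Delta(E)$ of~\cite{cjr}. The full region differs from it only in that the split may be chosen freely.
\end{remark}

\section{Participation of Non-Null Agents}
\label{sec:participation}

We turn to the payments received by non-null agents when $B<\infty$. For a truncation level $L>0$, let $\bar F_j=c_j\min\{E_j,L\}$, with order statistics $\bar F_{(1)}\geq\dots\geq\bar F_{(m)}$. Two mechanisms are considered in~\cite{cjr}. The \emph{all-or-nothing} mechanism selects everyone if $\sum_j\bar F_j\geq C/\Delta$, and no one otherwise. The \emph{e-BH} mechanism, modeled on~\cite{wang}, selects the top $k^*$ agents, where $k^*$ is the largest $k$ with $k\bar F_{(k)}\geq C/\Delta$, or zero if there is none. In both, if $W$ is the sum of $\bar F_j$ over selected agents, each selected agent receives $A_j=B\bar F_j/\max\{B,W\}$ and the others receive zero.

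\begin{theorem}[{\cite[Theorem~2]{cjr}}]
\label{thm:participation}
Fix $m$, $\Delta$, $B<\infty$, and a joint law $H$ with null set $N\neq[m]$, and put $K=C-C_N$. Let $A_n$ be the allocation of either mechanism run with e-values $E_{i,n}$ and deterministic levels $L_n\to\infty$. Write $\pi_{i,n}=\mathbb{P}_H(E_{i,n}\geq L_n)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
    \item If $i\notin N$ and $\pi_{i,n}\to1$, then $\liminf_n(\E_H[A_{i,n}]-c_i)\geq c_i(B/K-1)$. In particular, entry is eventually strictly profitable for this agent if $B>K$.
    \item If $\pi_{i,n}\to1$ for all $i\notin N$, then $\E_H[A_{i,n}]$ tends to $Bc_i/K$ for $i\notin N$ and to zero for $i\in N$, and $\E_H[\nap_N(A_n)]\to0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. The original proof uses a separate convergence-in-probability argument for each part. We instead show that every non-null agent satisfies
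\begin{equation}
\label{eq:floor}
    \E_H[A_{i,n}]\geq\frac{Bc_i}{K}\Big(\pi_{i,n}-\frac{C_N}{KL_n}\Big)
    \qquad\text{whenever }L_n\geq\max\Big\{\frac{C}{\Delta c_i},\frac BK\Big\}.
\end{equation}
Part (a) is then immediate. Part (b) follows because the limiting lower bounds already add up to the whole budget.

\section{Conclusion}

We have shown that the tractability of the continuous-closure has an elementary explanation. For any given allocation, only $m^2$ of the $2^m$ subset constraints need to be checked, and sorting lists them. The whole region is also the projection of a polytope with $O(m^2)$ constraints, so the principal can hand it directly to a linear programming solver.

\appendix

\section{Omitted Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:participation}]
Set $b_i=Bc_i/K$ for $i\notin N$ and $b_i=0$ for $i\in N$, so that $\sum_ib_i=B$. Fix $i\notin N$ and an $n$ satisfying the condition in~\eqref{eq:floor}, and drop the index $n$. Let $Z=\sum_{j\in N}c_jE_j/(KL)$, so that $\E_H[Z]\leq C_N/(KL)$.

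We start as in~\cite{cjr}. On the event $\{E_i\geq L\}$ we have $\bar F_i=c_iL\geq C/\Delta$, so both mechanisms select $i$. (For e-BH, if $i$ has rank $r$, then $r\bar F_{(r)}\geq C/\Delta$.) Both $W$ and $B$ are at most $KL(1+Z)$, so on this event $A_i\geq b_i/(1+Z)\geq b_i(1-Z)$. Off the event, $A_i\geq0$. Thus we always have
\[
    A_i\geq b_i\big(\ind{E_i\geq L}-Z\big).
\]
Taking expectations gives~\eqref{eq:floor}, and letting $n\to\infty$ gives (a).

Under the hypothesis of (b), we now have $\liminf_n\E_H[A_{j,n}]\geq b_j$ for every $j\in[m]$. The budget constraint then gives $\limsup_n\E_H[A_{i,n}]\leq B-\sum_{j\neq i}b_j=b_i$, so $\E_H[A_{i,n}]\to b_i$ for every $i\in[m]$. Finally, $\|A_n\|_1\leq B$ implies
\[
    0\leq\nap_N(A_n)\leq1-\frac1B\sum_{i\notin N}A_{i,n},
\]
and the expectation of the right-hand side tends to zero.
\end{proof}

\end{document}
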